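\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\spn}{span}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{More Data, Fewer Gradients:\\ The Sample--Computation Trade-off of Sub-linear Convergent Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner has $m$ samples and may evaluate $T$ gradients on them, in any order and with any amount of reuse. We determine the best excess risk that it can guarantee on smooth convex problems. If the risk is $L$-smooth and each loss is $H$-smooth, the minimax error is, up to constants, a statistical term plus
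\[
\frac{LR^2}{\big(m+T\sqrt{L/H}\big)^2},
\]
where $R$ bounds the norm of a minimizer. Thus, at low noise, the optimal number of samples and the optimal number of gradients cannot be attained together. Samples that are statistically unnecessary reduce the computation by a factor $\sqrt{H/L}$. The lower bound covers all randomized algorithms and needs no hardness assumption. An adaptive sample size method matches it. When only the risk is smooth, we prove a stronger separation in polynomial dimension and under bounded variance: one sample suffices statistically, yet any prescribed polynomial number of passes over $m$ samples leaves an error of order $1/m^2$.
\end{abstract}

\section{Introduction}

A trained model falls short of the best model in its class for two reasons: the training set is finite, and the optimizer is stopped early. Bottou and Bousquet \cite{bb} proposed to minimize the total error under one budget on the samples and another on the computation. AlQuabeh, AlBreiki and Azizov \cite{source} take up this problem for smooth convex losses without strong convexity, where first-order methods converge sub-linearly. Following \cite{daneshmand,mokhtari}, they start from a small sample and enlarge it, and they ask how few gradient evaluations reach statistical accuracy.

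The answer is known when each gradient is taken on a new sample. Accelerated stochastic approximation then has the optimal error $LR^2/T^2+\sigma R/\sqrt T$, where $\sigma^2$ is the gradient variance \cite{lan}; see \cite{vaswani} for variance that grows with the gradient. When the first term dominates, this method consumes far more samples than the statistics require. One would hope to keep its gradient count and reuse a smaller sample. We show that this is impossible in general, and we find the price: about $\sqrt{H/L}$ evaluations on old samples are needed to replace one evaluation on a new sample (Theorem~\ref{th:main}). If the losses are not individually smooth, reuse can be of no help for polynomially many passes (Theorem~\ref{th:poly}). These two lower bounds are the main contribution.

That more data may shorten training was argued from upper bounds and experiments in \cite{ss}, and within hierarchies of relaxations in \cite{cj}. It was proved for a non-convex problem under a hardness assumption in \cite{dls}. Foster et al.\ \cite{foster} determine, up to logarithms, the sample complexity and the oracle complexity of finding stationary points of convex risks, and raise the question of a trade-off between the two. For data reuse, \cite{echo} proves upper bounds with optimization term $HR^2/T$ for convex losses and $HR^2/T^2$ for quadratics; see also \cite{wws}. The lower bounds of \cite{akl,ackl,livni} concern gradient descent or full-batch methods. Those of \cite{wbss,novoselov} concern communication rounds, with sample reuse allowed in \cite{novoselov}. We know of no earlier proof that a sample-optimal convex learner must use more gradients than a learner with unlimited data.

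\section{Problem Definition}

Let $z$ have an unknown distribution $\mathcal D$, and let $\ell(w;z)$ be the loss of $w\in\R^d$. The risk is $F(w)=\E\,\ell(w;z)$ and its minimum is $F^*$. Norms are Euclidean.

\subsection{Computational complexity}

Independent samples $z_1,\dots,z_m\sim\mathcal D$ are drawn once and are accessed only through queries. A query $(i,w)$ returns $\ell(w;z_i)$ and $\nabla\ell(w;z_i)$. An algorithm makes at most $T$ queries and outputs a point $\hat w$. It may be randomized and adaptive, it knows the constants of the problem, and its other computations are free.

\subsection{General Model}

For a fixed hypothesis class, the value of the two-budget problem of \cite{bb,source} is
\begin{equation}
\mathcal E(m,T)=\sup_{d}\ \inf_{\text{algorithms}}\ \sup_{(\ell,\mathcal D)}\ \E F(\hat w)-F^*,
\end{equation}
where $(\ell,\mathcal D)$ ranges over the instances allowed below. Since $T$ queries touch at most $T$ samples, we may assume $1\le m\le T$.

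\subsection{Statistical Error Minimization}

The statistical accuracy of $m$ samples is the limit of $\mathcal E(m,T)$ as $T\to\infty$. We study how fast it is approached under three assumptions.

\begin{assumption}[Convexity]\label{a1}
Each $\ell(\cdot;z)$ is convex. The risk is finite and has a minimizer $w^*$ with $\|w^*\|\le R$.
\end{assumption}

\begin{assumption}[Smoothness]\label{a2}
Each $\nabla\ell(\cdot;z)$ is $H$-Lipschitz and $\nabla F$ is $L$-Lipschitz, where $0<L\le H$.
\end{assumption}

\begin{assumption}[Noise]\label{a3}
For every $w$, $\ \E\|\nabla\ell(w;z)-\nabla F(w)\|^2\le\sigma^2+\rho\|\nabla F(w)\|^2$.
\end{assumption}

Assumption~\ref{a3} is the standard noise model of \cite{bcn}. For $\sigma=0$ it is the strong growth condition, which is also what the norm test of adaptive sampling asks of a batch \cite{byrd}. Unlike \cite{source}, we assume neither a global Lipschitz bound nor uniform convergence of the empirical risk.

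\section{Methodology}

The iteration count in \cite[Theorem 2]{source} presumes that $T$ steps divide the function gap by a power of $T$. Restarts would turn this into linear convergence, which is impossible in high dimension for smooth convex functions \cite{ny}. We therefore do not use that result. Our main theorem is the following.

\begin{theorem}\label{th:main}
For $a>0$ put
\[
\Phi_a(m,T)=\min\Big\{LR^2,\frac{\sigma R}{\sqrt m}\Big\}+LR^2e^{-am}+\frac{LR^2}{\big(m+T\sqrt{L/H}\big)^2}.
\]
For every $\rho>0$ there are $c,C>0$, depending only on $\rho$, such that under Assumptions~\ref{a1}--\ref{a3}, for all $1\le m\le T$,
\[
c\,\Phi_C(m,T)\le\mathcal E(m,T)\le C\,\Phi_c(m,T).
\]
\end{theorem}

The upper bound is Theorem~\ref{th:upper}. The lower bound follows from Theorem~\ref{th:lower}, applied with $\min\{\rho,1\}$, and Lemma~\ref{lem:stat}. Comparing each term of $\Phi_a$ with $\epsilon$ gives the complexity.

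\begin{corollary}\label{cor}
Let $n_\epsilon=\sigma^2R^2/\epsilon^2+\log(LR^2/\epsilon)$ and $K_\epsilon=\sqrt{LR^2/\epsilon}$. With constants depending only on $\rho$, for $\epsilon\le cLR^2$, the number of gradients needed to guarantee error $\epsilon$ from at most $m$ samples is
\[
\begin{cases}
\infty & \text{if } m\le c\,n_\epsilon,\\
\Theta\big(K_\epsilon\sqrt{H/L}\big) & \text{if } Cn_\epsilon\le m\le cK_\epsilon,\\
\Theta(n_\epsilon+K_\epsilon) & \text{if } m\ge C(n_\epsilon+K_\epsilon).
\end{cases}
\]
\end{corollary}

\subsection{Adaptive Sample Size}

The matching method admits samples in stages, at a rate set by the two budgets. It combines minibatch proximal steps \cite{wws,asi} with the relative-error acceleration of \cite{ms}. Accelerated stochastic proximal methods also appear in \cite{chadha}.

Each stage takes $b=\lceil10\rho\rceil$ new samples. Their average loss $f$ satisfies
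\begin{equation}\label{eq:batch}
\E\|\nabla f(w)-\nabla F(w)\|^2\le\sigma^2+\tfrac1{10}\|\nabla F(w)\|^2 .
\end{equation}
A stage receives a point $y$ and a parameter $\eta$, and returns a pair $(x,g)$. A \emph{gradient stage} returns $g=\nabla f(y)$ and $x=y-\eta g$. A \emph{proximal stage} forms $\phi(w)=f(w)+\|w-y\|^2/(2\eta)$, finds $x$ with
\begin{equation}\label{eq:inner}
\|\nabla\phi(x)\|\le\frac{\|y-\argmin\phi\|}{5\eta},
\end{equation}
and returns $x$ and $g=\nabla f(x)$.

To achieve \eqref{eq:inner} we use two known bounds for a $\beta$-smooth convex function. After $k$ gradients, Nesterov's method has gap at most $2\beta/(k+1)^2$ times the squared initial distance to a minimizer \cite[Theorem 4.4]{bt}. After $k$ gradients, OGM-G has squared gradient norm at most $4\beta/(k+1)^2$ times the initial gap \cite[Theorem 6.1]{kf}. Running one after the other from $y$, as in \cite{nggd}, gives
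\[
\|\nabla\phi(x)\|\le\frac{\sqrt8\,(H+1/\eta)}{(k+1)^2}\,\|y-\argmin\phi\|.
\]
For any $\bar\eta\ge\max\{\eta,1/H\}$ we may take $k=\lfloor6\sqrt{H\bar\eta}\rfloor$. A proximal stage then costs at most $13\sqrt{H\bar\eta}$ gradients of $f$.

Progress is measured by the Moreau envelope $F_\eta(y)=\min_w\{F(w)+\|w-y\|^2/(2\eta)\}$, which has minimum $F^*$ at $w^*$.

\begin{lemma}\label{lem:stage}
For fixed $y$ and $u$, a proximal stage satisfies
\begin{align}
\E F_{\eta/2}(x)&\le F_\eta(y)+3\eta\sigma^2,\label{eq:cool}\\
\E F_{\eta/2}(x)&\le F_{\eta/2}(u)+\E\ip{g}{y-u}-\tfrac\eta4\E\|g\|^2+3\eta\sigma^2.\label{eq:step}
\end{align}
If $\eta\le1/L$, a gradient stage satisfies \eqref{eq:step} with $F$ in place of $F_{\eta/2}$.
\end{lemma}

\begin{proof}
Let $p$ attain the minimum in $F_\eta(y)$ and put $a=\nabla F(p)=(y-p)/\eta$. Then $F_\eta(y)=F(p)+\eta\|a\|^2/2$. Put $\xi=\nabla\phi(p)=\nabla f(p)-a$ and $r=\nabla\phi(x)=g+(x-y)/\eta$. Since $\phi$ is $1/\eta$-strongly convex,
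\[
\|p-\argmin\phi\|\le\eta\|\xi\|,\qquad \|x-p\|\le\eta\|r-\xi\|,\qquad \phi(x)\ge\phi(p)-\tfrac\eta2\|\xi\|^2 .
\]
By \eqref{eq:inner}, $\|r\|\le(\|a\|+\|\xi\|)/5$. The point $p$ does not depend on $f$, so \eqref{eq:batch} gives
\[
s:=\E\|r\|^2+\E\|\xi\|^2\le\tfrac2{25}\|a\|^2+\tfrac{27}{25}\E\|\xi\|^2\le\tfrac15\|a\|^2+\tfrac65\sigma^2 .
\]
Therefore
\begin{equation}\label{eq:mid}
\E F_{\eta/2}(x)\le F(p)+\frac{\E\|x-p\|^2}{\eta}\le F(p)+2\eta s\le F_\eta(y)-\frac{\eta s}2+3\eta\sigma^2,
\end{equation}
which proves \eqref{eq:cool}. For fixed $w$, convexity gives
\[
f(w)\ge f(x)+\ip g{w-x}=\phi(x)+\tfrac\eta2\big(\|g\|^2-\|r\|^2\big)+\ip g{w-y}.
\]
Take expectations and use $\E\phi(p)=F_\eta(y)$. Then add $\|w-u\|^2/\eta$ and minimize over $w$. Since $\|\E g\|^2\le\E\|g\|^2$, we obtain
\[
F_{\eta/2}(u)\ge F_\eta(y)-\frac{\eta s}2+\frac\eta4\E\|g\|^2+\E\ip g{u-y}.
\]
Together with \eqref{eq:mid}, this proves \eqref{eq:step}.

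For a gradient stage, smoothness gives $\E F(x)\le F(y)-\eta\|\nabla F(y)\|^2+\frac\eta2\E\|g\|^2$. By \eqref{eq:batch}, $\|\nabla F(y)\|^2\ge\frac34\E\|g\|^2-\sigma^2$. Finally, $F(y)\le F(u)+\E\ip g{y-u}$.
\end{proof}

Inequality \eqref{eq:step} drives the acceleration. Inequality \eqref{eq:cool} lets us pass from the envelope back to the risk. Algorithm~\ref{alg} uses them in that order.

\begin{algorithm}[h]
\caption{Adaptive sample size solver for budgets $(m,T)$}\label{alg}
\begin{algorithmic}
\State $n\gets\lfloor m/(2b)\rfloor$. If $n=0$ or $\sigma>LR\sqrt m$, return $0$.
\State $\eta\gets\min\big\{R/(\sigma n^{3/2}),\ 2^n/L,\ \max\{1/L,\ T^2/(169Hm^2)\}\big\}$, and $x_0=v_0=0$.
\For{$t=1,\dots,n$}
\State $y_t\gets\big((t-1)x_{t-1}+2v_{t-1}\big)/(t+1)$
\State $(x_t,g_t)\gets$ gradient stage at $(y_t,\eta)$ if $\eta\le1/L$, and proximal stage otherwise
\State $v_t\gets v_{t-1}-(\eta t/4)g_t$
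\EndFor
\State $\hat w\gets x_n$
\If{$\eta>1/L$}
\State For $t=1,\dots,n$, replace $\hat w$ by the point returned by a proximal stage at $(\hat w,2^{-t}\eta)$.
\EndIf
\State \Return $\hat w$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
Algorithm~\ref{alg} respects both budgets, and $\E F(\hat w)-F^*\le C\,\Phi_c(m,T)$ for constants depending only on $\rho$.
\end{theorem}

\begin{proof}
If the first line returns $0$, the bound follows from $F(0)-F^*\le LR^2/2$. Otherwise at most $2nb\le m$ samples are used. Gradient stages use at most $m\le T$ queries in total. Proximal stages occur only when $1/H\le1/L<\eta\le T^2/(169Hm^2)$, so they use at most $13m\sqrt{H\eta}\le T$ queries.

Let $\Psi=F$ if $\eta\le1/L$, and $\Psi=F_{\eta/2}$ otherwise. Put $a_t=\eta t/4$ and $A_t=\eta t(t+1)/8$. Then $A_t=A_{t-1}+a_t$ and $A_ty_t=A_{t-1}x_{t-1}+a_tv_{t-1}$. Conditionally on the past, add \eqref{eq:step} at $u=x_{t-1}$ and at $u=w^*$, with weights $A_{t-1}$ and $a_t$. The inner products sum to
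\[
a_t\ip{g_t}{v_{t-1}-w^*}=\tfrac12\|v_{t-1}-w^*\|^2-\tfrac12\|v_t-w^*\|^2+\tfrac12a_t^2\|g_t\|^2 .
\]
Since $a_t^2/2\le\eta A_t/4$, the quantity $A_t(\Psi(x_t)-F^*)+\frac12\|v_t-w^*\|^2$ increases by at most $3A_t\eta\sigma^2$ in expectation at step $t$. Hence
\[
\E\Psi(x_n)-F^*\le\frac{4R^2}{\eta n^2}+3n\eta\sigma^2 .
\]
If $\eta>1/L$, then \eqref{eq:cool} gives $\E F_\tau(\hat w)\le\E\Psi(x_n)+3\eta\sigma^2$ with $\tau=2^{-n-1}\eta\le1/L$. If $p$ attains $F_\tau(w)$, smoothness gives $F(w)\le F(p)+\frac32\tau\|\nabla F(p)\|^2$. Thus $F-F^*\le3(F_\tau-F^*)$.

In both cases the error is $O\big(R^2/(\eta n^2)+n\eta\sigma^2\big)$. With our $\eta$ and $n\ge m/(4b)$, this is
\[
O\Big(\frac{\sigma R}{\sqrt m}+LR^22^{-n}+\min\Big\{\frac{LR^2}{m^2},\frac{HR^2}{T^2}\Big\}\Big).
\]
The minimum is at most four times the last term of $\Phi_c$.
\end{proof}

\subsection{Computational Complexity}\label{sec:lower}

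Both lower bounds hide an instance by a uniformly random orthogonal matrix $U$. We call $v=U^\top w$ the internal coordinates of $w$. We fix the random seed of the algorithm and generate $U$ gradually. This is a standard device; compare the block Krylov reduction of \cite{chewi}. Say that $U$ is \emph{revealed on} a subspace $\mathcal K$ if the past determines $U|_{\mathcal K}$ and, given the past, $U$ is uniform among the orthogonal extensions of that restriction.

\begin{lemma}\label{lem:rot}
Let $U$ be revealed on $\mathcal K$. If $w$ is determined by the past, then $U^\top w$ can be generated inside $\mathcal K+\spn\{\omega\}$, where $\omega$ is a new independent standard Gaussian vector. Afterwards $U$ is revealed on $\mathcal K+\spn\{U^\top w\}$. Likewise, if $g$ is determined by the past, generating $Ug$ reveals $U$ on $\mathcal K+\spn\{g\}$.
\end{lemma}

\begin{proof}
The component of $w$ in $U\mathcal K$ has a known preimage. The preimage of the other component is uniform on a sphere of known radius in $\mathcal K^\perp$, as is the rescaled projection of $\omega$ on $\mathcal K^\perp$. A uniform isometry conditioned on the image or preimage of one vector is uniform on the orthogonal complement.
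\end{proof}

The next construction has many blocks of coordinates, each with high curvature for only a small fraction of the population. For any training set, some blocks have high curvature in \emph{all} its samples. On these blocks the samples coincide, and the algorithm faces a deterministic $H$-smooth problem. The blocks carry exponentially little of $w^*$. We show that this smallness is worth only $O(m\sqrt{H/L})$ additional queries.

\begin{theorem}\label{th:lower}
Let $0<\rho\le1$ and $\Lambda=\lceil3+\log(1/\rho)\rceil$. For every algorithm there is a distribution of quadratic losses that satisfies Assumptions~\ref{a1}--\ref{a3} with $\sigma=0$ and on which
\[
\E F(\hat w)-F^*\ge\frac{LR^2}{200\big(\Lambda m+T\sqrt{L/H}\big)^2}.
\]
This holds even if each query returns the values and gradients of all $m$ losses at the query point.
\end{theorem}

\begin{proof}
Put $L_0=L/2$. For $\lambda\le L_0$ let $N(\lambda)=1$. For $L_0<\lambda\le H$ let
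\[
k(\lambda)=\Big\lceil\frac{\lambda^2}{\rho L_0^2}\Big\rceil,\qquad
N(\lambda)=\binom{mk(\lambda)}{m}\le\Big(\frac{2e}{\rho}\Big)^m\Big(\frac{\lambda}{L_0}\Big)^{2m}.
\]

\emph{Step 1: a polynomial inequality.}
Let $s$ be the least odd integer with $s\ge e\sqrt{H/L_0}$. Then $s-1\le5\sqrt{H/L}$. The identity
\[
W(H\sin^2\theta)=\Big(\frac{\sin s\theta}{s\sin\theta}\Big)^{\Lambda m}
\]
defines a polynomial $W$ of degree $\Lambda m(s-1)/2$, with $W(0)=1$ and $|W|\le1$ on $[0,H]$. For $L_0<\lambda\le H$,
\[
W(\lambda)^2\le e^{-2\Lambda m}(L_0/\lambda)^{\Lambda m}\le\frac{L_0}{\lambda N(\lambda)},
\]
because $\Lambda m\ge2m+1$ and $e^{2\Lambda}\ge2e/\rho$. Consequently
\begin{equation}\label{eq:window}
\lambda W(\lambda)^2\le\frac{\min\{\lambda,L_0\}}{N(\lambda)}\qquad(0\le\lambda\le H).
\end{equation}
Put $\nu=2(T+\deg W)+1\le5\big(T+\Lambda m\sqrt{H/L}\big)$. For $1\le j\le2\nu$ define
\[
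\theta_j=\frac{(2j-1)\pi}{2\nu},\qquad p_j=\frac1{4\nu^2\sin^2(\theta_j/2)},\qquad\lambda_j=H\sin^2\theta_j .
\]
The interpolation formula of M.~Riesz \cite{riesz} states that $G'(0)=\nu\sum_j(-1)^{j+1}p_jG(\theta_j)$ for every trigonometric polynomial $G$ of degree at most $\nu$. The choice $G=\sin\nu\theta$ shows that $\sum_jp_j=1$.

Let $Q$ be a polynomial with $\deg Q\le T$ and $Q(0)=1$. Take $G(\theta)=\sin\theta\,(QW)(H\sin^2\theta)$, so that $G'(0)=1$. Cauchy--Schwarz and \eqref{eq:window} give
\begin{equation}\label{eq:poly}
\frac H{\nu^2}\le\sum_jp_j\lambda_jW(\lambda_j)^2Q(\lambda_j)^2\le\sum_j\frac{p_j}{N(\lambda_j)}\min\{\lambda_j,L_0\}\,Q(\lambda_j)^2 .
\end{equation}

\emph{Step 2: the distribution.}
Call $j$ low if $\lambda_j\le L_0$, and high otherwise. The internal space is a sum of blocks, each of dimension $D=8\nu(T+1)$. A low $j$ has one block $(j,\emptyset)$. A high $j$ has one block $(j,S)$ for each $m$-element subset $S$ of $\{1,\dots,mk(\lambda_j)\}$. Fix $v^*$ with $\|v^*_{j,S}\|^2=R^2p_j/N(\lambda_j)$ in every block. Then $\|v^*\|=R$.

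A sample $z$ consists of an independent uniform element $z(j)\in\{1,\dots,mk(\lambda_j)\}$ for each high $j$. Define
\[
\ell(w;z)=\frac12\sum_{j,S}a_{j,S}(z)\,\|(U^\top w-v^*)_{j,S}\|^2,\qquad
a_{j,S}(z)=\begin{cases}\lambda_j&\text{if $j$ is low or }z(j)\in S,\\ L_0&\text{otherwise.}\end{cases}
\]
Each loss is convex, $H$-smooth and minimized at $Uv^*$. For high $j$, the event $z(j)\in S$ has probability $1/k(\lambda_j)\le\rho L_0^2/\lambda_j^2$. Hence
\[
L_0\le\E a_{j,S}\le L,\qquad \operatorname{Var}a_{j,S}\le\rho L_0^2\le\rho(\E a_{j,S})^2 .
\]
For low $j$ the coefficient is a constant at most $L_0$. Summing over the blocks verifies Assumptions~\ref{a2} and~\ref{a3}.

\emph{Step 3: reduction to a polynomial.}
Condition on the samples. For each high $j$ choose a block $(j,S_j)$ with $S_j\supseteq\{z_1(j),\dots,z_m(j)\}$, and for each low $j$ take its only block. Write $v_{(j)}$ for the component of $v$ in the chosen block, and let $E$ be the sum of the chosen blocks. Let $A$ act as $\lambda_j$ on the $j$th chosen block and as $0$ on $E^\perp$. The internal gradients of all $m$ losses at $v$ lie in $A(v-v^*)+E^\perp$.

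Reveal $U$ on $E^\perp$. Then apply Lemma~\ref{lem:rot} to each query, to its gradients, and finally to the output. Function values are determined by the internal query, so they reveal nothing further. Let $\omega_1,\dots,\omega_{T+1}$ be the Gaussian vectors used, and put
\[
\mathcal N=\spn\{(\omega_t)_{(j)}:t\le T+1,\ j\le2\nu\},\qquad
\mathcal M_t=E^\perp+\mathcal N+\spn\{Av^*,\dots,A^tv^*\}.
\]
Since $A\mathcal N\subseteq\mathcal N$, a query in $\mathcal M_{t-1}$ has all its gradients in $\mathcal M_t$. By induction, the subspace revealed after $t$ queries lies in $\mathcal M_t$, and $\hat v=U^\top\hat w\in\mathcal M_T$. So there is a polynomial $Q$, with $\deg Q\le T$ and $Q(0)=1$, such that for every $j$
\[
(v^*-\hat v)_{(j)}\in Q(\lambda_j)v^*_{(j)}+\spn\{(\omega_1)_{(j)},\dots,(\omega_{T+1})_{(j)}\}.
\]
The last span is a uniformly random subspace of dimension $T+1$ in $\R^D$. In expectation it captures a fraction $(T+1)/D$ of $\|v^*_{(j)}\|^2$. By Markov's inequality and a union bound, with probability at least $1/2$ it captures at most half for all $j$. On this event, whatever $Q$ is, \eqref{eq:poly} gives
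\[
F(\hat w)-F^*\ge\frac{R^2}4\sum_j\frac{p_j}{N(\lambda_j)}\min\{\lambda_j,L_0\}\,Q(\lambda_j)^2\ge\frac{HR^2}{4\nu^2}.
\]
The error averaged over $U$, the samples and the seed is thus at least $HR^2/(8\nu^2)$. Some fixed $U$ gives at least this expected error, and the bound on $\nu$ completes the proof.
\end{proof}

The other two terms of Theorem~\ref{th:main} come from the usual two-point argument.

\begin{lemma}\label{lem:stat}
For every $T$,
\[
\mathcal E(m,T)\ge\min\Big\{\frac{LR^2}4,\frac{\sigma R}{8\sqrt m}\Big\}
\quad\text{and}\quad
\mathcal E(m,T)\ge\frac{LR^2}{2(1+\rho)}\Big(\frac\rho{1+\rho}\Big)^m .
\]
\end{lemma}

\begin{proof}
Let $d=1$, and let $w^*=\pm R$ with a uniform sign. For $\sigma>0$ take $\ell=\frac\mu2(w-z)^2$, where $z\sim N(w^*,\sigma^2/\mu^2)$ and $\mu=\min\{L,\sigma/(2R\sqrt m)\}$. The two laws of the training set have Kullback--Leibler divergence at most $1/2$, hence total variation distance at most $1/2$. The two excess risks of any point sum to at least $\mu R^2$. The average error is therefore at least $\mu R^2/4$.

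For the second bound take $\ell=\frac L2z(w-w^*)^2$, where $z\in\{0,1\}$ and $\Pr(z=0)=\rho/(1+\rho)$. Assumption~\ref{a3} holds with $\sigma=0$. If all samples vanish, the output is independent of the sign, and its average error is at least $LR^2/(2(1+\rho))$.
\end{proof}

\subsection{Polynomial Dimension}

The dimension in Theorem~\ref{th:lower} is exponential in $m$. A different construction shows that a trade-off also exists in polynomial dimension and under bounded variance. Here only the risk is smooth, a query returns a value and a subgradient, and the queries and the output lie in the unit ball $B$.

\begin{theorem}\label{th:poly}
There is an absolute constant $C$ with the following property. For $1\le m\le T$ and $0<\sigma\le1$ there is $d\le(2T/\sigma)^C$ such that every algorithm on $B\subset\R^d$ has
\[
\E F(\hat w)-\min_BF\ge\frac1{40(m+1)^2}
\]
for some distribution of convex losses. On $B$, the risk of this distribution is $1$-Lipschitz and $5$-smooth, and the subgradient variance is at most $\sigma^2$ at every point.
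\end{theorem}

Each sample leaves a small random mark in its gradients. Later gradients renew the marks present in the query, so progress cannot be separated from the record of the samples that produced it. A sample that meets its own mark returns very large noise. Recording samples in the iterate is an idea from lower bounds for specific methods, such as \cite{akl,livni}; here the record must survive arbitrary processing. We realize these rules by convex losses through the Poisson form of the Gumbel-max identity \cite{maddison}. The underlying chain is a smoothed Nemirovski function, as in \cite{gn}.

\begin{proof}
Let $P=\lceil(2T/\sigma)^{C_1}\rceil$ for a sufficiently large absolute constant $C_1$, and put
\[
K=m+1,\quad\Delta=\frac1{4K^{3/2}},\quad\gamma=\frac\Delta2,\quad\tau=P^{-8},\quad\beta=P^{-4},\quad n=P^8 .
\]
An internal vector $v$ has a block $y\in\R^K$, a block $x_0$ of dimension $P^{18}$, blocks $x_1,\dots,x_n$ of dimension $P^{11}$, and $P^{26}$ padding coordinates. Thus $d\le2P^{26}$.

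\emph{Step 1: the chain.}
On the simplex $\Sigma=\{q\in\R^K_+:\sum_iq_i=\gamma\}$ let $V(q)=\|q\|^2/2+\Delta\sum_iiq_i$. Put $h(y)=\max_{q\in\Sigma}\{\ip qy-V(q)\}$. The maximizer is $\nabla h(y)$, and
\begin{equation}\label{eq:chain}
|y_i|\le\Delta/4\ \text{ for all }i>k\quad\Longrightarrow\quad\nabla h(y)_i=0\ \text{ for all }i>k+1 .
\end{equation}
Indeed, if $q_i>0$ for some $i\ge k+2$, moving mass from $i$ to $k+1$ has derivative greater than $\Delta-\Delta/2-\gamma=0$.

Let $y^*=-K^{-1/2}(1,\dots,1)$, so that $h(y^*)\le-\gamma/\sqrt K$. If $|y_K|\le\Delta/4$, putting all mass on coordinate $K$ gives $h(y)\ge-2\gamma K\Delta$. Hence
\begin{equation}\label{eq:gap}
|y_K|\le\Delta/4\quad\Longrightarrow\quad h(y)-h(y^*)\ge\frac1{16K^2}.
\end{equation}

\emph{Step 2: the losses.}
For a label $\zeta\in\{1,\dots,n\}$ we define a finite measure $\mu_\zeta$ on slopes $g=(q,g_0,g_1,\dots,g_n,0)$. The block $q$ has density $e^{-V(q)/\tau}$ on $\Sigma$. Independently of $q$, each set $S\subseteq\{1,\dots,n\}$ with $|S|\le m$ has weight $e^{-P|S|}$. Given $S$, the other blocks are independent, with
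\[
g_j\sim N\big(0,\tau\beta\kappa_jI\big),\quad \kappa_j=\mathbf 1[j\in S]+\mathbf 1[j=\zeta]\quad(j\ge1),\qquad
g_0\sim N\big(0,\tau^2\mathbf 1[\zeta\in S]I\big).
\]
A sample $z=(\zeta,\Pi)$ consists of a uniform label and a Poisson process $\Pi$ of pairs $(g,c)$ with intensity $\mu_\zeta(dg)\,e^{-c/\tau}dc/\tau$. Set
\[
\ell(w;z)=\sup_{(g,c)\in\Pi}\big\{\ip g{U^\top w}+c\big\}.
\]
The oracle returns $Ug$ for a maximizing pair, with a fixed rule for ties. If the supremum is not attained, it returns any subgradient.

Let $Z_\zeta(v)=\int e^{\ip gv/\tau}\mu_\zeta(dg)$, and let $\mu_{\zeta,v}$ be the probability measure proportional to $e^{\ip gv/\tau}\mu_\zeta$. The half-space $\{\ip gv+c\ge t\}$ has intensity mass $Z_\zeta(v)e^{-t/\tau}$. Its slopes have law $\mu_{\zeta,v}$, independently of the heights $\ip gv+c$. So at a fixed $v$ the loss is $\tau\log Z_\zeta(v)$ plus $\tau$ times a standard Gumbel variable, and the returned slope has law $\mu_{\zeta,v}$. The loss is almost surely finite at all rational points, hence everywhere by convexity. In internal coordinates,
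\begin{equation}\label{eq:F}
F(v)=\frac\tau n\sum_\zeta\log Z_\zeta(v)+\text{const},\qquad
\nabla^2F(v)=\frac1{\tau n}\sum_\zeta\operatorname{Cov}_{\mu_{\zeta,v}}(g).
\end{equation}

\emph{Step 3: smoothness and variance.}
Fix $v\in B$. Under $\mu_{\zeta,v}$ the block $q$ is independent of the others and is $1/\tau$-strongly log-concave on $\Sigma$, with mode $\nabla h(y)$. Therefore
\begin{equation}\label{eq:conc}
\operatorname{Cov}(q)\preceq\tau I,\qquad\E\|q-\nabla h(y)\|^2\le\tau K .
\end{equation}
The first bound is the Brascamp--Lieb inequality \cite{bl}. For the second, write the density as $e^{-\psi}$ and the mode as $q^*$. The divergence theorem on $\Sigma$ gives $\E\ip{\nabla\psi(q)}{q-q^*}\le K-1$, and the integrand is at least $\|q-q^*\|^2/\tau$.

Under $\mu_{\zeta,v}$, the probability of $S$ is proportional to
\[
\exp\Big(\sum_{j\in S}\big(\tfrac12P^4\|x_j\|^2-P\big)+\tfrac12\mathbf 1[\zeta\in S]\,\|x_0\|^2\Big).
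\]
Comparing each set with the set obtained by removing or adding $j$ shows that
\begin{align}
\|x_j\|\le P^{-2}&\ \Longrightarrow\ \Pr(j\in S)\le e^{1-P},\label{eq:off}\\
\|x_j\|\ge P^{-1}&\ \Longrightarrow\ \Pr(j\notin S,\ |S|<m)\le e^{P-P^2/2}.\label{eq:on}
\end{align}
Given $S$, the Gaussian blocks keep their covariances and acquire the means $\beta\kappa_jx_j$ and $\tau\mathbf 1[\zeta\in S]x_0$. Their joint mean has norm at most $2\beta$. So their total covariance is at most $(2\tau\beta+4\beta^2)I\preceq5\tau I$. By \eqref{eq:F} and \eqref{eq:conc}, $F$ is $5$-smooth on $B$. Also $\|\nabla F\|\le\gamma+2\beta\le1$.

At most $P^4$ blocks of $v$ have norm above $P^{-2}$. For a uniform label, \eqref{eq:off} therefore gives $\Pr(\zeta\in S)\le P^{-4}+e^{1-P}$. The variance of the returned slope is at most its mean squared distance from $(\nabla h(y),0,\dots,0)$, which is at most
\[
\tau K+4\beta^2+\frac{m+1}P+P^2\big(P^{-4}+e^{1-P}\big)\le\sigma^2 .
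\]

\emph{Step 4: adaptive queries.}
Condition on the $m$ labels, and let $I$ be the set of their values. We generate the Poisson processes gradually. Put $\alpha=\log(100T)$. When sample $i$ is queried at $v$, choose $t$ so that the part of $\{\ip gv+c\ge t\}$ not yet explored for this sample has mass $\alpha$. This is possible by continuity, and the whole half-space then has mass at most $T\alpha$.

Draw an independent Poisson process on the whole half-space. Keep the points in the unexplored part as the points of $\Pi_i$ there. Poisson processes on disjoint regions are independent, so this produces the correct law. If at least one point is kept, all maximizing pairs at $v$ are among the points kept so far, and the answer is determined.

Call every slope generated in this way, kept or not, a \emph{drawn} slope. Given the past and their number, the slopes drawn at a query are independent with law $\mu_{\zeta_i,v}$. Stop and declare failure if some query keeps no point, or if more than $N=\lceil100T^2\alpha\rceil$ slopes are drawn. This has probability at most $0.02$.

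Generate $U$ alongside by Lemma~\ref{lem:rot}. Every internal query, and the internal output, then lies in the span of the earlier drawn slopes and of independent Gaussian vectors $\omega_1,\dots,\omega_{T+1}$.

For the $e$th drawn slope $g^e$, write $v^e,\zeta^e,S^e$ for its query, label and set. Put $J^e=S^e\cup\{\zeta^e\}$, and call $e$ \emph{clean} if $\zeta^e\notin S^e$. Except with probability $0.01$, all of the following hold.
\begin{enumerate}
\item[(i)] $\|q^e-\nabla h(y^e)\|\le P^{-2}$ for all $e$.
\item[(ii)] No $S^e$ contains a $j$ with $\|x^e_j\|\le P^{-2}$. If $|S^e|<m$, then $S^e$ contains every $j\ge1$ with $\|x^e_j\|\ge P^{-1}$.
\item[(iii)] For all real coefficients $c_e$ and all $j\in I$,
\[
\Big\|\sum_ec_eg^e_j\Big\|\ge\frac{1}{4\sqrt P}\max_{e:\,j\in J^e}|c_e|,\qquad
\Big\|\sum_ec_eg^e_0\Big\|\ge\frac P4\max_{e\text{ not clean}}|c_e| .
\]
\item[(iv)] For each vector in $\spn\{\omega_1,\dots,\omega_{T+1}\}$, the norm outside the padding is at most $P^{-3}$ times the norm in the padding.
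\end{enumerate}
Item (i) follows from \eqref{eq:conc} and Markov's inequality. Item (ii) follows from \eqref{eq:off} and \eqref{eq:on}. For the other two we use that, for $k\le a$, the singular values of an $a\times k$ standard Gaussian matrix lie within $\sqrt k+P$ of $\sqrt a$, except with probability $2e^{-P^2/2}$ \cite{ds}. For (iii), generate $N$ standard Gaussian vectors for each block in advance. The centered parts of the slopes give twice the stated bounds, and the means contribute at most $2\beta N$ times the same maxima. For (iv), the dimension outside the padding is at most $2P^{19}$, so the ratio is $O(P^{-7/2})$.

\emph{Step 5: one link per sample.}
Assume that no failure occurs and that (i)--(iv) hold. We prove by induction that $J^e\subseteq I$ for every $e$, and that $\nabla h(y^e)$ is supported on the first $|J^e|$ coordinates whenever $e$ is clean.

Let $v\in B$ be the next query or the output. Slopes vanish on the padding. By (iv), the part of $v$ outside the padding is therefore within $P^{-3}$ of a combination $\sum_ec_eg^e$ of earlier slopes. Put $I(v)=\{j\in I:\|x_j\|\ge P^{-1}\}$. By (iii),
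\[
|c_e|\le8P^{1/2}\ \text{ for all }e,\qquad
|c_e|\le8P^{-1/2}\ \text{ if $e$ is not clean or }J^e\not\subseteq I(v).
\]
For every other $e$, the induction hypothesis shows that $\nabla h(y^e)$ is supported on the first $|I(v)|$ coordinates. With (i), this gives
\begin{equation}\label{eq:progress}
|y_i|\le N\big(8P^{-1/2}+8P^{-3/2}\big)+P^{-3}\le\Delta/4\qquad\text{for all }i>|I(v)|.
\end{equation}

Now consider a slope drawn at $v$, with label $\zeta$ and set $S$. Earlier slopes vanish in the blocks $j\ge1$ outside $I$, so $\|x_j\|\le P^{-3}$ there. By (ii), $S\subseteq I$. Also $I(v)\subseteq S$: this is (ii) if $|S|<m$, and otherwise $S=I$. If the slope is clean, then $|S\cup\{\zeta\}|\ge|I(v)|+1$. So \eqref{eq:chain} and \eqref{eq:progress} complete the induction.

For the output we have $|I(\hat v)|\le m<K$, so \eqref{eq:progress} gives $|\hat y_K|\le\Delta/4$. By \eqref{eq:F}, $F$ is a sum $F^{(1)}(y)+F^{(2)}(x_0,\dots,x_n)$. The second function is convex and even, so it is minimized at $0$. By \eqref{eq:conc}, $\|\nabla F^{(1)}-\nabla h\|\le\sqrt{\tau K}$. Comparing $\hat v$ with $(y^*,0,\dots,0)$ and using \eqref{eq:gap}, we get
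\[
F(\hat w)-\min_BF\ge\frac1{16K^2}-2\sqrt{\tau K}\ge\frac1{32K^2}
\]
with probability at least $0.97$. Taking expectations and fixing a suitable $U$ proves the theorem.
\end{proof}

To see the size of this separation, take $\sigma=\epsilon^2$. One sample then suffices statistically. Indeed, let $p_z$ and $p$ minimize $\ell(w;z)+\epsilon\|w\|^2/2$ and $F(w)+\epsilon\|w\|^2/2$ over $B$. Strong convexity gives $\E\|p_z-p\|\le\sigma/\epsilon$, so $p_z$ has expected excess risk at most $3\epsilon/2$. With $O(\epsilon^{-1/2})$ samples, a single pass reaches error $\epsilon$ \cite{lan}. With a small constant fraction of those samples, Theorem~\ref{th:poly} shows that even $\epsilon^{-k}$ gradients do not suffice, for any fixed $k$, in dimension $\epsilon^{-O(k)}$.

\section{Discussion}

Theorem~\ref{th:main} solves the two-budget problem for smooth convex learning, up to constant factors in the budgets. By Corollary~\ref{cor} there are essentially two efficient strategies. One uses only the samples that the statistics require and pays for the smoothness of the individual losses. The other takes a new sample at every step and pays only for the smoothness of the risk. Intermediate sample sizes save at most a constant factor in computation.

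This limits what any adaptive sample size scheme can achieve. Theorem~\ref{th:lower} charges one unit for a full pass, so it applies to the iteration count of every schedule of nested samples, with any first-order inner solver. With fewer than $cK_\epsilon$ samples, such a scheme needs $\Omega(\sqrt{HR^2/\epsilon})$ iterations in the worst case.

The trade-off appears when $n_\epsilon\ll K_\epsilon$ and $H\gg L$. If additive noise dominates, or if $H$ and $L$ are comparable, Corollary~\ref{cor} shows that both budgets can be optimal together. Our results are worst-case bounds, and we report no experiments. We have not determined the sharp dependence on $\rho$, or the effect of an additional Lipschitz bound on the losses. It also remains open whether the exact factor $\sqrt{H/L}$ holds in polynomial dimension.

\begin{thebibliography}{99}\small
\bibitem{echo} N. Agarwal, R. Anil, T. Koren, K. Talwar, C. Zhang. Stochastic optimization with laggard data pipelines. NeurIPS, 2020.
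\bibitem{source} H. AlQuabeh, F. AlBreiki, D. Azizov. Computational complexity of sub-linear convergent algorithms. arXiv:2209.14558, 2022.
\bibitem{ackl} I. Amir, Y. Carmon, T. Koren, R. Livni. Never go full batch (in stochastic convex optimization). NeurIPS, 2021.
\bibitem{akl} I. Amir, T. Koren, R. Livni. SGD generalizes better than GD (and regularization doesn't help). COLT, 2021.
\bibitem{asi} H. Asi, J. Duchi. Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity. SIAM J. Optim., 2019.
\bibitem{bt} A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci., 2009.
\bibitem{bb} L. Bottou, O. Bousquet. The tradeoffs of large scale learning. NIPS, 2007.
\bibitem{bcn} L. Bottou, F. Curtis, J. Nocedal. Optimization methods for large-scale machine learning. SIAM Review, 2018.
\bibitem{bl} H. Brascamp, E. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. J. Funct. Anal., 1976.
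\bibitem{byrd} R. Byrd, G. Chin, J. Nocedal, Y. Wu. Sample size selection in optimization methods for machine learning. Math. Program., 2012.
\bibitem{chadha} K. Chadha, G. Cheng, J. Duchi. Accelerated, optimal and parallel: some results on model-based stochastic optimization. ICML, 2022.
\bibitem{cj} V. Chandrasekaran, M. Jordan. Computational and statistical tradeoffs via convex relaxation. PNAS, 2013.
\bibitem{chewi} S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. FOCS, 2023.
\bibitem{daneshmand} H. Daneshmand, A. Lucchi, T. Hofmann. Starting small: learning with adaptive sample sizes. ICML, 2016.
\bibitem{dls} A. Daniely, N. Linial, S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. NIPS, 2013.
\bibitem{ds} K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces I, 2001.
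\bibitem{foster} D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. COLT, 2019.
\bibitem{gn} C. Guzm\'an, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. J. Complexity, 2015.
\bibitem{kf} D. Kim, J. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. J. Optim. Theory Appl., 2021.
\bibitem{lan} G. Lan. An optimal method for stochastic composite optimization. Math. Program., 2012.
\bibitem{livni} R. Livni. The sample complexity of gradient descent in stochastic convex optimization. arXiv:2404.04931, 2024.
\bibitem{maddison} C. Maddison, D. Tarlow, T. Minka. A* sampling. NIPS, 2014.
\bibitem{mokhtari} A. Mokhtari, A. Ribeiro. First-order adaptive sample size methods to reduce complexity of empirical risk minimization. NIPS, 2017.
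\bibitem{ms} R. Monteiro, B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim., 2013.
\bibitem{ny} A. Nemirovski, D. Yudin. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.
\bibitem{nggd} Y. Nesterov, A. Gasnikov, S. Guminov, P. Dvurechensky. Primal--dual accelerated gradient methods with small-dimensional relaxation oracle. Optim. Methods Softw., 2021.
\bibitem{novoselov} K. Novoselov, Y. Dorn, D. Dvinskikh, A. Gasnikov. The minimax complexity of federated optimization under interpolation: the role of oracle models. arXiv:2610.38354, 2026.
\bibitem{riesz} M. Riesz. Eine trigonometrische Interpolationsformel und einige Ungleichungen f\"ur Polynome. Jahresber. Deutsch. Math.-Verein., 1914.
\bibitem{ss} S. Shalev-Shwartz, N. Srebro. SVM optimization: inverse dependence on training set size. ICML, 2008.
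\bibitem{vaswani} S. Vaswani, F. Bach, M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. AISTATS, 2019.
\bibitem{wws} J. Wang, W. Wang, N. Srebro. Memory and communication efficient distributed stochastic optimization with minibatch-prox. COLT, 2017.
\bibitem{wbss} B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. COLT, 2021.
\end{thebibliography}

\end{document}
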